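# A Short Proof of Sample-Efficient Stackelberg Learning in General-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In many policy design problems, a leader fixes the rules of an environment, a follower pursues a different objective inside it, and both players' rewards must be learned from noisy play. Bai, Jin, Wang and Xiong (2021) showed that the Stackelberg equilibrium of such a *bandit-RL game* can be learned, up to an unavoidable gap, from $\widetilde O(H^5S^2AB/\varepsilon^2+H^7S^4AB/\varepsilon)$ episodes. Their proof rests on a reward-free exploration theorem, which in turn rests on a problem-dependent regret bound.

This paper gives a short, self-contained proof. We shrink the empirical model until it lies entrywise below the true one, and play the policy that loses the most probability mass in the shrunken model. The only probabilistic tools are a binomial tail bound and Azuma's inequality. The resulting algorithm runs in polynomial time and meets the same guarantees with $\widetilde O(H^4S^2AB/\varepsilon^2)$ episodes, for every $\varepsilon\in(0,1)$.

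## 1 Introduction

A government that chooses a tax schedule has to anticipate how a citizen will adapt to it. The two have different objectives and the government moves first, so the appropriate solution concept is the Stackelberg equilibrium. Bai et al. [5] model this by a bandit-RL game. Each of the leader's $A$ actions selects a Markov decision process (MDP) for the follower, with $S$ states, $B$ actions and horizon $H$. Their main result [5, Theorem 4, Section 4.2] says that such games can be learned with polynomially many episodes and polynomial computation.

The difficulty in this theorem is exploration. The leader needs to know her value under every policy that is nearly optimal for the follower, so finding one good follower policy is not enough. The proof in [5] imports the reward-free exploration theorem of Jin et al. [8], which runs the EULER algorithm [14] separately for each state and step. A further argument then handles the noisy rewards.

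We replace all of this by one observation: an entrywise inequality between transition probabilities is inherited by whole trajectories. Our contributions are the following.

- For *bandit games*, we condense the argument of [5] into a deterministic lemma that turns accurate value estimates into a Stackelberg guarantee (Section 3). This step was already elementary, and we claim no new idea for it.
- For *bandit-RL games*, we obtain the required estimates from scratch (Section 4). We keep the planning rule of [5] and replace its exploration subroutine by a single loop. This recovers both guarantees of the theorem and its polynomial running time. It also saves a factor of $H$ and removes the lower-order term and the restriction $\varepsilon\le O(1/H^2S^2)$.

### 1.1 Related work

**Learning Stackelberg equilibria.** The problem, the gap and the planning rule come from [5]. The linear program that implements the rule is standard for constrained MDPs [2]. Gan et al. [7] strengthen the guarantees of [5] for non-degenerate matrix games, where no MDP has to be explored.

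**Reward-free exploration.** The closest earlier work is RF-UCRL of Kaufmann et al. [10], a variant of an algorithm of Fiechter [6]. It is the simplest substitute for [8] that we know, and its rate matches ours up to logarithms. We borrow its strategy of playing greedily with respect to a computable error bound.

Its analysis uses a time-uniform KL deviation inequality for multinomials, a Bellman recursion that bounds the errors, a second recursion that passes from the empirical to the true dynamics, and a comparison of counts with pseudo-counts. Unknown rewards would need an additional step. In our proof, one monotonicity lemma replaces both recursions, a one-sided scalar tail bound replaces the multinomial inequality, and the same estimate covers the rewards. More delicate analyses reduce $H^4$ to $H^3$ [12, 15], which we do not attempt.

**Lower estimates of transitions.** Entrywise lower confidence bounds on transitions appear in statistical model checking [3] and in adversarial MDPs [9]. Maximizing lost mass is a soft version of the attempt to escape the known states in $E^3$ [11]. The summation over visit counts is the usual one from regret analysis [4], and we take the rounding of rewards to bits from [1]. Our contribution is to combine these devices so that the lost mass serves as both the exploration objective and the error bound for all policies.

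## 2 Preliminaries

**Games and approximate best responses.** The leader chooses $a\in\mathcal A$, where $|\mathcal A|=A$. The follower sees $a$ and chooses a strategy $\pi\in\Pi$. Their expected payoffs are $V_1(a,\pi)$ and $V_2(a,\pi)$ respectively. Following [5], for $t\ge0$ let

$$
\mathsf{BR}_t(a)=\Big\{\pi\in\Pi:\ \max_{\pi'}V_2(a,\pi')-V_2(a,\pi)\le t\Big\},\qquad
\phi_t(a)=\min_{\pi\in\mathsf{BR}_t(a)}V_1(a,\pi).
$$

A Stackelberg equilibrium maximizes $\phi_0$. The *gap* is

$$
\mathsf{gap}_\varepsilon=\max_a\phi_0(a)-\max_a\phi_\varepsilon(a).
$$

**Learning goal.** Throughout, $\varepsilon,\delta\in(0,1)$. We seek a pair $(\hat a,\hat\pi)$ with the two guarantees of [5]:

$$
\begin{aligned}
&\phi_0(\hat a)\ \ge\ \phi_{\varepsilon/2}(\hat a)\ \ge\ \max_a\phi_0(a)-\mathsf{gap}_\varepsilon-\varepsilon,\\
&V_2(\hat a,\hat\pi)\ \ge\ \max_\pi V_2(\hat a,\pi)-\varepsilon .
\end{aligned}\tag{1}
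$$

**The plug-in rule.** Given estimates $\widehat V_1,\widehat V_2$, define $\widehat{\mathsf{BR}}(a)$ and $\hat\phi(a)$ by the formulas above, with $\widehat V_i$ in place of $V_i$ and $t=3\varepsilon/4$. The rule outputs a maximizer $\hat a$ of $\hat\phi$, together with a strategy $\hat\pi\in\widehat{\mathsf{BR}}(\hat a)$ that attains $\hat\phi(\hat a)$.

In running times, we count arithmetic operations and square roots at unit cost.

## 3 Warm-up: bandit games

The only fact about games that we need is the following.

**Lemma 1** (Accurate values suffice). *If $|\widehat V_i(a,\pi)-V_i(a,\pi)|\le\varepsilon/8$ for all $i,a,\pi$, then the plug-in rule satisfies (1).*

In a bandit game, $\Pi$ is a set of $B$ actions. A query $(a,b)$ returns two random rewards in $[0,1]$ with means $V_1(a,b)$ and $V_2(a,b)$. Sample means are then accurate enough, which gives Theorem 2 of [5].

**Theorem 2** (Bandit games). *Query each pair $N=\lceil32\log(4AB/\delta)/\varepsilon^2\rceil$ times and apply the plug-in rule to the sample means. Then (1) holds with probability at least $1-\delta$. The number of samples and the running time are both $\widetilde O(AB/\varepsilon^2)$.*

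Both statements are proved in Appendix A.

## 4 Bandit-RL games

**Setting.** Each leader action $a$ determines an episodic MDP $M^a$ with horizon $H$, state set $\mathcal S$ of size $S$, action set $\mathcal B$ of size $B$, and a fixed initial state $s_1$. We call $x=(h,s,b)\in[H]\times\mathcal S\times\mathcal B$ a *cell*. Playing $b$ in state $s$ at step $h$ produces rewards $r_1,r_2\in[0,1]$ and a next state $s'$. Given the past, their joint law depends only on $a$ and $x$, and it is unknown. At step $H$ we set $s'=s_1$ by convention.

The set $\Pi$ consists of the randomized Markov policies, and $V_i(a,\pi)$ is the expected total of $r_i$ over an episode of $M^a$. The learner can only play whole episodes from $s_1$.

### 4.1 Algorithm description

We explore each $M^a$ separately, so we fix $a$ and drop it from the notation.

**Outcomes.** On observing $r_i$, the learner draws a bit $y_i\sim\mathrm{Ber}(r_i)$. This preserves all values. The *outcome* of the step is $o=(s',y_1,y_2)$, which has $4S$ possible values. The whole MDP, rewards included, is thus described by one probability kernel $P(o\mid x)$.

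A trajectory is a sequence $\tau=(b_1,o_1,\dots,b_H,o_H)$. It determines the visited cells $x_h=(h,s_h,b_h)$ and the returns $R_i(\tau)=\sum_h y_{i,h}\in[0,H]$.

**Lost mass.** A *subkernel* is an array $Q(o\mid x)\ge0$ whose *deficits* $c_Q(x)=1-\sum_oQ(o\mid x)$ are nonnegative. For a policy $\pi$, define

$$
Q^\pi(\tau)=\prod_{h=1}^H\pi_h(b_h\mid s_h)\,Q(o_h\mid x_h),
$$

$$
V_i^Q(\pi)=\sum_\tau Q^\pi(\tau)R_i(\tau),\qquad
\ell_Q(\pi)=1-\sum_\tau Q^\pi(\tau).
$$

We call $\ell_Q(\pi)$ the *lost mass*. The true value of $\pi$ is $V_i^P(\pi)$.

> **Algorithm 1:** $\mathtt{Explore}(K,\delta)$
>
> Set $L=\log(8HS^2BK/\delta)$. For $k=1,\dots,K$:
>
> 1. Let $n_k(x)$ be the number of visits to $x$ before episode $k$, and let $\widehat P_k(\cdot\mid x)$ be the empirical law of their outcomes. If $x$ is unvisited, use $n_k(x)=1$ and the uniform law.
> 2. With $u_+=\max(u,0)$, form the subkernel
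> $$Q_k(o\mid x)=\Big(\sqrt{\widehat P_k(o\mid x)}-\sqrt{L/n_k(x)}\Big)_+^2 .$$
> 3. Play one episode with a policy $\pi_k$ that maximizes $\ell_{Q_k}$, and let $w_k=\ell_{Q_k}(\pi_k)$.
>
> Return $\widehat P=\widehat P_k$ for an index $k$ that minimizes $w_k$.

### 4.2 Main result

**Proposition 3** (Uniform value estimation). *With probability at least $1-\delta$, the output of $\mathtt{Explore}(K,\delta)$ satisfies*

$$
\big|V_i^{\widehat P}(\pi)-V_i^P(\pi)\big|\le10H^2S\sqrt{BL/K}\qquad\text{for all }\pi\in\Pi\text{ and }i=1,2.
$$

Together with Lemma 1, this gives the main theorem.

**Theorem 4** (Bandit-RL games). *Let $\iota=\log(2HSAB/(\delta\varepsilon))$ and $K=\lceil CH^4S^2B\iota/\varepsilon^2\rceil$, where $C$ is a sufficiently large absolute constant. Run $\mathtt{Explore}(K,\delta/A)$ on each $M^a$, and apply the plug-in rule to the values of the returned models. For every bandit-RL game, the output satisfies (1) with probability at least $1-\delta$. The algorithm uses*

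$$
AK=O\big(H^4S^2AB\,\iota/\varepsilon^2\big)
$$

*episodes and runs in time $\mathrm{poly}(H,S,A,B,1/\varepsilon,\log(1/\delta))$.*

**Overview of the proof.** The subkernel $Q_k$ lies below $\widehat P_k$ by construction, and below $P$ with high probability. For every policy, the two models therefore share all but $w_k$ of their trajectory mass, and their values differ by at most $Hw_k$.

The same inequality $Q_k\le P$ also forces progress. A cell where $\pi_k$ loses mass under $Q_k$ is reached at least as often in the real MDP. The deficit of a cell after $n$ visits is $O(\sqrt{SL/n})$, so $w_k$ cannot remain large. The full proof is in Appendix B.

## 5 Conclusion

The sample complexity theorem for bandit-RL games can be proved without regret bounds, policy covers or Bellman error recursions. It is enough to maintain one model that lies below both the empirical model and the true one. We have not optimized the dependence on $H$ and $S$, and it would be interesting to reach the optimal dependence by an equally short argument.

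## A Proofs for Section 3

### A.1 Proof of Lemma 1

Replacing $V_2$ by $\widehat V_2$ changes $\max_{\pi'}V_2(a,\pi')-V_2(a,\pi)$ by at most $\varepsilon/4$. Hence $\mathsf{BR}_{\varepsilon/2}(a)\subseteq\widehat{\mathsf{BR}}(a)\subseteq\mathsf{BR}_\varepsilon(a)$ for every $a$. In particular $\hat\pi\in\mathsf{BR}_\varepsilon(\hat a)$, and for every $a$,

$$
\phi_0(\hat a)\ge\phi_{\varepsilon/2}(\hat a)\ge\hat\phi(\hat a)-\varepsilon/8\ge\hat\phi(a)-\varepsilon/8\ge\phi_\varepsilon(a)-\varepsilon/4 .
$$

Maximizing over $a$ gives (1). ∎

### A.2 Proof of Theorem 2

By Hoeffding's inequality, each of the $2AB$ sample means has error above $\varepsilon/8$ with probability at most $2e^{-N\varepsilon^2/32}\le\delta/(2AB)$. A union bound and Lemma 1 give (1). Computing the means and applying the rule takes $O(ABN)$ operations. ∎

## B Proofs for Section 4

### B.1 A lemma on lost mass

**Lemma B.1** (Domination). *Let $Q$ be a subkernel and $P$ any probability kernel with $Q\le P$ entrywise. For every policy $\pi$,*

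$$
\text{(a)}\quad 0\le V_i^P(\pi)-V_i^Q(\pi)\le H\,\ell_Q(\pi),
\qquad\qquad
\text{(b)}\quad \ell_Q(\pi)\le\mathbb E_{P,\pi}\Big[\sum_{h=1}^Hc_Q(x_h)\Big].
$$

*Proof.* The weight of any full or partial trajectory is a product of nonnegative factors, so it is no larger under $Q$ than under $P$. Thus $P^\pi-Q^\pi$ is a nonnegative measure of total mass $\ell_Q(\pi)$. Integrating $R_i\in[0,H]$ against it gives (a).

The mass lost at step $h$ is the sum, over partial trajectories $(b_1,o_1,\dots,o_{h-1},b_h)$, of their $Q$-weight times $c_Q(x_h)$. Replacing $Q$-weights by $P$-weights bounds this by $\mathbb E_{P,\pi}[c_Q(x_h)]$. Summing over $h$ gives (b). ∎

### B.2 Proof of Proposition 3

We use the square-root form of the Chernoff bound (cf. [13]). If $\hat p$ is the mean of $n$ independent $\mathrm{Ber}(p)$ variables, then

$$
\Pr\Big(\sqrt{\hat p}>\sqrt p+\sqrt{L/n}\Big)\le e^{-L}.\tag{2}
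$$

This is trivial for $p=0$. Otherwise put $q=(\sqrt p+\sqrt{L/n})^2$. Markov's inequality for $(q/p)^{n\hat p}$, whose mean is at most $e^{n(q-p)}$, bounds the probability by $e^{-n(q\log(q/p)-q+p)}$. Since $\log(q/p)\ge2(1-\sqrt{p/q})$, this is at most $e^{-n(\sqrt q-\sqrt p)^2}=e^{-L}$.

**The subkernels lie below the true kernel.** We may draw $K$ independent outcomes for each cell in advance, and reveal the $j$-th at the $j$-th visit. Apply (2) to each cell, each outcome and each sample size $n\le K$. There are $4HS^2BK$ such triples, so with probability at least $1-\delta/2$,

$$
Q_k\le P\qquad\text{for all }k\le K.\tag{3}
$$

This includes unvisited cells, where $Q_k=0$ because $L>1$.

**The deficits encountered have a small sum.** For $u,v\ge0$ we have $(u-v)_+^2\ge u^2-2uv$. Summing over the $4S$ outcomes and using Cauchy–Schwarz,

$$
c_{Q_k}(x)\le2\sqrt{L/n_k(x)}\,\sum_o\sqrt{\widehat P_k(o\mid x)}\le4\sqrt{SL/n_k(x)} .
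$$

Let $Y_k\in[0,H]$ be the sum of $c_{Q_k}$ over the cells visited in episode $k$, and let $m(x)$ be the total number of visits to $x$. A cell is visited at most once per episode, so $n_k(x)=\max(1,j-1)$ at its $j$-th visit. Since $\sum_{j=1}^m\max(1,j-1)^{-1/2}\le2\sqrt m$,

$$
\sum_{k=1}^KY_k\le8\sqrt{SL}\,\sum_x\sqrt{m(x)}\le8HS\sqrt{BKL}.\tag{4}
$$

The last step is Cauchy–Schwarz, with $HSB$ cells and $HK$ visits in total.

**Some episode has little lost mass.** Let $\mathcal F_{k-1}$ be the history before episode $k$, which determines $Q_k$ and $\pi_k$. The martingale differences $\mathbb E[Y_k\mid\mathcal F_{k-1}]-Y_k$ lie in $[-H,H]$. By Azuma's inequality, their sum is at most $H\sqrt{2KL}$, except with probability $e^{-L}\le\delta/2$.

Suppose that this bound and (3) both hold, which has probability at least $1-\delta$. Lemma B.1(b) and (4) give

$$
K\min_kw_k\le\sum_{k=1}^K\mathbb E[Y_k\mid\mathcal F_{k-1}]\le8HS\sqrt{BKL}+H\sqrt{2KL}\le10HS\sqrt{BKL}.
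$$

Let $k$ be the returned index. Both $P$ and $\widehat P_k$ dominate $Q_k$, and $\ell_{Q_k}(\pi)\le w_k$ for every $\pi$. By Lemma B.1(a), both $V_i^P(\pi)$ and $V_i^{\widehat P_k}(\pi)$ lie in the interval

$$
\big[V_i^{Q_k}(\pi),\ V_i^{Q_k}(\pi)+Hw_k\big],
$$

whose length is at most $10H^2S\sqrt{BL/K}$. ∎

### B.3 Proof of Theorem 4

**Stackelberg guarantee.** With confidence parameter $\delta/A$, we have $L=\log(8HS^2ABK/\delta)\le6\iota+\log C$. For large $C$ (for example $C=10^6$), it follows that $K\ge6400H^4S^2BL/\varepsilon^2$. The error in Proposition 3 is then at most $\varepsilon/8$. A union bound over $a$ and Lemma 1 give (1).

**Running time of exploration.** Set $U_{H+1}\equiv1$ and

$$
U_h(s)=\min_b\sum_{o=(s',y_1,y_2)}Q_k(o\mid h,s,b)\,U_{h+1}(s').
$$

By backward induction, $U_h(s)$ is the least mass that any policy retains when started in $s$ at step $h$, and the minimizing actions attain it. These actions define $\pi_k$, and $w_k=1-U_1(s_1)$. Each episode therefore costs $O(HS^2B)$ operations.

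**Running time of the plug-in rule.** We use occupancy measures, as in [2, 5]. Fix $a$, and write $\widehat P(s'\mid x)$ for the next-state marginal of the returned kernel. The probabilities $d(x)$ with which a policy visits the cells under $\widehat P$ satisfy

$$
d\ge0,\qquad \sum_bd(1,s,b)=\mathbf 1\{s=s_1\},
$$

$$
\sum_bd(h+1,s',b)=\sum_{s,b}d(h,s,b)\,\widehat P(s'\mid h,s,b)\qquad(h<H).
$$

Conversely, induction on $h$ shows that any solution $d$ arises from the policy $\pi_h(b\mid s)\propto d(h,s,b)$, taken uniform when these weights all vanish.

The values $\widehat V_i=\sum_{x,o}d(x)\widehat P(o\mid x)\,y_i$ are linear in $d$. One linear program therefore computes $\max_\pi\widehat V_2(a,\pi)$. A second minimizes $\widehat V_1$ under the added constraint that $\widehat V_2$ is within $3\varepsilon/4$ of this maximum, which yields $\hat\phi(a)$ and a policy attaining it. Both programs have polynomial size. Finally, this polytope and its analogue for $P$ are compact, so all the extrema in Section 2 are attained. ∎
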